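# Adapting FDP control to every Gaussian dependence using only the $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the false discovery proportion (FDP) of $m$ Gaussian tests whose correlation matrix $\Sigma$ is arbitrary and unknown. We show that a procedure can adapt to the dependence, and gain power from it, without resampling, replicates or any estimate of $\Sigma$. Our procedure applies the Benjamini–Hochberg rule to the $p$-values below $e^{-j}$, for each $j$, and keeps the largest rejection set. It controls the upper tail of the FDP for all $m$ and all $\Sigma$. For every $\Sigma$, its power is within $O(\log z/z)$ of that of any step-up procedure with cut-off $z$, even one calibrated from the true distribution. This rate cannot be improved, even if $\Sigma$ is known. For sparse signals and eigenvalues bounded away from zero, the procedure also matches the threshold chosen with knowledge of which hypotheses are true. The main tool is a conditional Simes inequality valid under arbitrary Gaussian dependence.

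**AMS classification:** 62J15, 62G10, 60E15.

**Keywords:** multiple testing, false discovery proportion, adaptation to dependence, step-up, Simes inequality, log-concavity.

## 1. Introduction

Correlated tests can behave like a much smaller number of independent ones. A multiple testing procedure that takes this into account can use a larger threshold. Roquain's survey [17] closes by asking for a procedure that is adaptive to dependence in this way and provably controls the FDP, without an independence or "Dirac" assumption. The answers found since then need the joint null distribution, or data from which to resample it. We show that, in the Gaussian model, the $p$-values themselves are enough.

### 1.1. What can be gained from dependence

**Example 1.1 (Equi-correlation).** Let $X_i=\mu_i+\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$, where $Z,\xi_1,\dots,\xi_m$ are i.i.d. standard Gaussian and $\rho\in(0,1)$. Suppose that $s=\lceil m^{1-\beta}\rceil$ means equal $\sqrt{2r\log m}$ and the others are zero, with
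$$0<(1-\rho)\beta<r<\beta<1 .$$
Choose $r'\in((1-\rho)\beta,r)$ and reject when $X_i\ge\sqrt{2r'\log m}$. Given $Z$, the expected number of false discoveries is $m^{1-r'/(1-\rho)+o(1)}=o(s)$. Hence the FDP tends to $0$ and the fraction of signals found tends to $1$.

Now take a procedure whose $\ell$-th critical value is $O(\ell/m)$, such as that of Benjamini and Hochberg (BH) [1]. Whenever its FDP is bounded away from $1$, it makes $O(s)$ rejections. Its cut-off is then at least $(1-o(1))\sqrt{2\beta\log m}$, and it finds a vanishing fraction of the signals.

### 1.2. Setting

We observe one vector $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is an unknown, possibly singular, correlation matrix. We test $H_{0,i}$: "$\mu_i\le0$" with $p_i=\overline\Phi(X_i)$, where $\overline\Phi$ is the standard Gaussian upper tail. Other tests are treated in Section 4.2.

Let $\mathcal H_0$ and $\mathcal H_1$ index the true and false nulls, and let $s=|\mathcal H_1|$. Put
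$$N(t)=|\{i:p_i\le t\}|,\qquad V(t)=|\{i\in\mathcal H_0:p_i\le t\}|,\qquad \mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{|R|\vee1}.$$
A procedure $R$ is *thresholding based* if $R=\{i:p_i\le t\}$ for some possibly random $t$. Given critical values $\tau_1\le\dots\le\tau_m$, the *step-up* procedure uses the threshold $\tau_{\hat\ell}$, where $\hat\ell$ is the largest $\ell$ with $N(\tau_\ell)\ge\ell$. The *step-down* procedure uses the largest $\ell$ such that $N(\tau_{\ell'})\ge\ell'$ for all $\ell'\le\ell$. Both make $\hat\ell$ rejections, with $\hat\ell=0$ if there is no such $\ell$.

### 1.3. Goal

Fix $\alpha,\gamma\in(0,1)$ and write $\Lambda=1/(1-\gamma)$. Our first requirement is FDP control:
$$\mathbb P(\mathrm{FDP}(R)>\gamma)\le\alpha\qquad\text{for all }m,\ \mu,\ \Sigma. \tag{1}$$

The second is that $R$ should find nearly all the true discoveries of a competitor $R^\star$ that knows $(\mu,\Sigma)$. We do not ask $R^\star$ to satisfy (1), but we credit its discoveries only when its FDP is acceptable. For $s\ge1$, we therefore define the power of $R^\star$, and the loss of $R$ relative to it, by
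$$\mathrm{Pow}(R^\star)=\mathbb E\Big[\frac{|R^\star\cap\mathcal H_1|}{s}\mathbf 1\{\mathrm{FDP}(R^\star)\le\gamma\}\Big],$$
$$\Delta(R,R^\star)=\mathbb E\Big[\frac{|(R^\star\setminus R)\cap\mathcal H_1|}{s}\mathbf 1\{\mathrm{FDP}(R^\star)\le\gamma\}\Big].$$
In particular, $\mathbb E|R\cap\mathcal H_1|/s\ge\mathrm{Pow}(R^\star)-\Delta(R,R^\star)$.

### 1.4. Previous work

Lehmann and Romano [13] and Romano and Shaikh [15] control the FDP under arbitrary dependence, at the price of a logarithmic correction. For Gaussian statistics, Wei [20] recently proved a dimension-free Simes inequality, which shows that BH at level $\alpha\gamma/(2e)$ satisfies (1). For $\ell\le m/2$, all these procedures have critical values $O(\ell/m)$, so they fail in Example 1.1.

Larger critical values can be derived from the joint null distribution, following Romano and Wolf [16]. The finite-sample justification of this approach in [17] assumes independence between false and correct rejections. Delattre and Roquain [4] showed that the approach can fail otherwise, and gave corrections for known dependence; see also [8]. The resampling methods of [3, 9, 10] learn the dependence from individual-level data, and the factor approximation of [7] uses $\Sigma$. Efron [5] observed that the histogram of the statistics carries information about the effect of correlation, but his analysis is approximate. To our knowledge, no procedure based on the $p$-values alone has been shown both to satisfy (1) and to succeed in Example 1.1.

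We borrow two ideas. Discarding the $p$-values above a fixed $u$ and rescaling the others was proposed by Zhao, Small and Su [21] and by Ellis, Pecanka and Goeman [6]. Their aim was to benefit from conservative nulls. The smoothed counts of Section 2.1, and the stopping argument on symmetric convex sets of Section 2.3, are due to Wei [20].

### 1.5. Overview of the paper

After the tools of Section 2, we prove in Section 3 that, for every $\Sigma$, $u\in(0,1/2]$ and $\kappa\ge e$,
$$\mathbb P\Big(\exists\,t\le u:\ V(t)>\kappa\,\frac tu\,V(u)\Big)\le322\,\frac{(\log\kappa)^2}{\kappa}. \tag{2}$$
Simes-type inequalities [18, 20] compare $V(t)/t$ with $m$. Inequality (2) compares it with the random quantity $V(u)/u$, which in Example 1.1 is smaller than $m$ by a power of $m$.

Section 4 deduces (1) for the procedure $\widehat R$ defined below. Section 5 establishes its adaptivity:

- For every $(\mu,\Sigma)$, we have $\Delta(\widehat R,R^\star)=O(\log z/z)$ against any step-up procedure whose relevant cut-off is at least $z$ (Theorem 5.2).
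- If the null means are zero, the eigenvalues of $\Sigma$ are bounded below and $s/m\to0$, then $\Delta(\widehat R,R^\star)\to0$ against every thresholding based $R^\star$ (Theorem 5.3).
- The rate $\log z/z$ is optimal, even among procedures that know $\Sigma$ (Theorem 5.4).

Section 6 shows that Gaussian margins alone would not allow such adaptivity.

### 1.6. Multiscale step-up procedure

Let $u_j=e^{-j}$ for $j\ge0$. Let $\kappa_0=4e/\alpha$ and, for $j\ge1$,
$$\kappa_j=4y_j(\log y_j)^2,\qquad y_j=644\,j(j+1)/\alpha .$$

**Algorithm 1.2 (Multiscale step-up procedure).**

- For each $j\ge0$, keep the $p$-values that are at most $u_j$, divide them by $u_j$, and apply BH at level $\gamma/\kappa_j$. This gives $R_j=\{i:p_i\le\hat t_j\}$, where
$$\hat t_j=\max\Big\{t\in[0,u_j]:\ \kappa_j\frac{N(u_j)}{u_j}\,t\le\gamma N(t)\Big\}. \tag{3}$$
- Reject $\widehat R=\bigcup_jR_j$, which is the largest of these nested sets.

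In (3), the quantity $\kappa_jN(u_j)/u_j$ acts as an effective number of tests. Intuitively, (2) says that false discoveries disappear at least proportionally as the threshold decreases. Discoveries that survive a large decrease of the threshold must therefore be mostly true.

## 2. Key concepts and tools

In Sections 2, 3.1 and 3.2, $Y=(Y_i)$ is a finite centered Gaussian vector with unit variances and arbitrary correlations. We set $U_i=\overline\Phi(Y_i)$ and fix numbers $w_i\in(0,1/2]$. A set $K$ is identified with the event $\{Y\in K\}$.

### 2.1. Smoothed counts

For $v\in(0,1]$ and an index set $I$, define
$$W(v)=|\{i:U_i\le w_iv\}|,\qquad g_i(v)=\frac1v\Big(\log\frac{w_iv}{U_i}\Big)_+,\qquad M_I(v)=\sum_{i\in I}g_i(v).$$
We write $M$ when $I$ contains all indices, and $M^*=\sup_vM(v)$. Each $g_i(v)$ is continuous in $v$ and has mean $w_i$. It is a convex function of $Y$, because $-\log\overline\Phi$ is convex. Moreover,
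$$M(v)=\frac1v\int_0^vW(q)\frac{dq}q,\qquad\text{so that}\qquad W(v)\le ev\,M^*\quad\text{for }v\le1/e. \tag{4}$$
For a closed convex set $K$, we put $a_i(K,v)=\mathbb E[g_i(v)\mathbf 1_K]/w_i$.

### 2.2. Unimodal regression dependence

Under positive regression dependence [2, 17], conditional probabilities given a $p$-value are monotone. Under arbitrary Gaussian dependence they are still unimodal, provided the event is convex. Here a function on $(0,\infty)$ is called *unimodal* if it is nondecreasing on $(0,c)$ and nonincreasing on $(c,\infty)$ for some $c\in[0,\infty]$.

**Lemma 2.1.** *Let $K$ be closed and convex, and let $0<v\le v'\le1$. Then*
$$a_i(K,v')\ge\min\{a_i(K,v),\ \mathbb P(K)/e\}.$$
*If moreover $K=-K$, then $a_i(K,v')\ge a_i(K,v)$.*

*Proof.* Write $Y=Y_i\,b+Y'$, where $b$ is a fixed vector and $Y'$ is centered Gaussian and independent of $Y_i$. Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. Hence $y\mapsto\mathbb P(yb+Y'\in K)$ is log-concave. It follows that $k(q)=\mathbb P(K\mid U_i=q)$, extended by $0$ for $q\ge1$, is unimodal.

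The averaging operator $Ak(q)=q^{-1}\int_0^qk$ preserves unimodality. Indeed, $q^2(Ak)'(q)=qk(q)-\int_0^qk$ almost everywhere. This expression is nonnegative before the mode of $k$ and nonincreasing after it, so it changes sign at most once.

Thus $A^2k$ is continuous and unimodal. By Fubini's theorem,
$$A^2k(q)=\frac1q\int_0^qk(q')\log\frac q{q'}\,dq'.$$
This gives $a_i(K,v)=A^2k(w_iv)$ and $A^2k(e)\ge\mathbb P(K)/e$. The first claim follows, since $w_iv\le w_iv'\le e$.

If $K=-K$, the log-concave function above is even. Then $k$ is nondecreasing on $(0,1/2]$, and so is $A^2k$. ∎

### 2.3. Stopping on convex sets

Fix an index set $I$, a closed convex set $K$, a level $h>0$ and a grid $1=v_0>v_1>\dots>v_n>0$. Define the closed convex sets
$$K_0=K,\qquad K_l=K_{l-1}\cap\{M_I(v_l)\le h\}.$$
Suppose that, at step $l$,
$$a_i(K_{l-1},v_l)\le a_i(K_{l-1},v_{l-1})\qquad\text{for all }i\in I. \tag{5}$$
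Then
$$\mathbb E[M_I(v_l)\mathbf 1_{K_l}]+h\,\mathbb P(K_{l-1}\setminus K_l)\le\mathbb E[M_I(v_l)\mathbf 1_{K_{l-1}}]\le\mathbb E[M_I(v_{l-1})\mathbf 1_{K_{l-1}}].$$
If (5) holds at steps $1,\dots,l$, summing these inequalities gives
$$\mathbb P(K\setminus K_l)\le\mathbb E[M_I(1)\mathbf 1_K]/h. \tag{6}$$
If it holds at every step of every grid, continuity shows that the right-hand side of (6) bounds $\mathbb P(K,\ \sup_vM_I(v)>h)$.

As a first application, let $K$ be the whole space. Run the argument with the sum of $M_I$ evaluated at $Y$ and at $-Y$. All the sets $K_l$ are now symmetric, so this sum has integral $2\sum_{i\in I}w_ia_i(K_l,v)$ over $K_l$. The second part of Lemma 2.1 gives (5), and we obtain
$$\mathbb P\Big(\sup_vM_I(v)>h\Big)\le\frac2h\sum_{i\in I}w_i. \tag{7}$$
This is a weighted form of Theorem 3.1 in [20].

## 3. A conditional Simes inequality

We want to replace the mean $\sum_iw_i$ in (7) by the realized value $H=M(1)$. The difficulty is that the sets $\{H\le y\}$ are not symmetric, so (5) may fail. Let $F(y)=\mathbb P(H\le y)$.

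### 3.1. Splitting the indices

Fix $y>0$ with $\delta=F(y)>0$. Let $K=\{H\le y\}$ and $h\ge2y$, and define
$$I=\{i:\ a_i(K,1)<\delta/(2e)\}.$$
These are the indices for which a small $U_i$ makes $K$ markedly less likely.

For this set $I$, we prove (5) by induction on $l$. Assume that it holds at all steps before $l$. By (6),
$$\mathbb P(K\setminus K_{l-1})\le y\delta/h\le\delta/2 .$$
The induction hypothesis and the inclusions between the sets $K_l$ then give, for $i\in I$,
$$a_i(K_{l-1},v_{l-1})\le a_i(K,1)<\frac\delta{2e}\le\frac{\mathbb P(K_{l-1})}e .$$
By Lemma 2.1, the left-hand side is at least $\min\{a_i(K_{l-1},v_l),\mathbb P(K_{l-1})/e\}$. The minimum must therefore equal its first argument, and (5) holds at step $l$. Consequently,
$$\mathbb P\Big(K,\ \sup_vM_I(v)>h\Big)\le\frac1h\,\mathbb E[M_I(1)\mathbf 1_K].$$

The remaining indices have small total weight, since $w_i\le(2e/\delta)\mathbb E[g_i(1)\mathbf 1_K]$ for $i\notin I$. By (7),
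$$\mathbb P\Big(\sup_vM_{I^c}(v)>h\Big)\le\frac{4e}{\delta h}\,\mathbb E[M_{I^c}(1)\mathbf 1_K].$$
Add the two bounds and take $h=\lambda y/2$. For every $\lambda\ge4$, we get
$$\mathbb P(H\le y,\ M^*>\lambda y)\le\frac{8e}\lambda\,\frac{\mathbb E[H\mathbf 1\{H\le y\}]}{y\,F(y)}. \tag{8}$$

### 3.2. Integrating over the level

The factor $1/F(y)$ in (8) can be large, but it costs only a logarithm after integration. Let $\lambda>8e$, $\varepsilon=8e/\lambda$ and $y_*=\inf\{y\ge0:F(y)\ge\varepsilon\}$. Then $\mathbb P(H<y_*)\le\varepsilon$.

The function $\Psi(y)=\mathbb E(1-H/y)_+$ is nondecreasing and locally Lipschitz on $(0,\infty)$. It satisfies
$$0\le\Psi\le F,\qquad\Psi'(y)=y^{-2}\,\mathbb E[H\mathbf 1\{H\le y\}]\quad\text{a.e.}$$
On the event $\{H\ge y_*,\ M^*>e\lambda H\}$ we have $H>0$, because $H=0$ forces $M^*=0$. The event in (8) then holds for all $y\in[H,eH]$, an interval of mass $1$ under $dy/y$. Therefore
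$$\mathbb P(H\ge y_*,\ M^*>e\lambda H)\le\int_{y_*}^\infty\mathbb P(H\le y,\ M^*>\lambda y)\frac{dy}y\le\varepsilon\int_{y_*}^\infty\frac{\Psi'(y)\,dy}{\varepsilon\vee\Psi(y)}\le\varepsilon\Big(1+\log\frac1\varepsilon\Big).$$
Writing $L=e^2\lambda$, we have shown that, for all $L>8e^3$,
$$\mathbb P(eM^*>LH)\le\varepsilon\Big(2+\log\frac1\varepsilon\Big)\le8e^3\,\frac{\log L}L. \tag{9}$$

It remains to replace $H$ by $W(1)$. Suppose that $eM^*\le LH$ and $W(1)>0$, and let $d=1\vee(H/W(1))$. By (4),
$$W(v)\le\min(1,Ldv)\,W(1)\qquad\text{for all }v\in(0,1],$$
the case $v>1/e$ being trivial. Integrating against $dv/v$ gives
$$d\le1+\log(Ld)\le1+\log L+d/e .$$
Since $\log L>5$, this implies $d\le2\log L$.

Set $\kappa=2L\log L$. Outside the event in (9), we thus have $W(v)\le\kappa vW(1)$ for all $v$. Hence
$$\mathbb P\big(\exists\,v\in(0,1]:\ W(v)>\kappa vW(1)\big)\le16e^3\frac{(\log L)^2}\kappa\le322\,\frac{(\log\kappa)^2}\kappa. \tag{10}$$
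This covers all $\kappa\ge1633$. For $e\le\kappa\le1633$, the final bound exceeds $1$ and holds trivially.

### 3.3. Back to the $p$-values

Consider the following assumption, which is satisfied in the model of Section 1.2:
$$(X_i)_{i\in\mathcal H_0}\text{ is jointly Gaussian, with }\ \mathbb EX_i\le0\ \text{ and }\ 0<\operatorname{Var}X_i\le1. \tag{G}$$
Fix $u\in(0,1/2]$. For $i\in\mathcal H_0$, let $Y_i$ be the standardized version of $X_i$ and let $w_i=\mathbb P(p_i\le u)\in(0,1/2]$. The event $\{p_i\le t\}$ equals $\{U_i\le\mathbb P(p_i\le t)\}$, so $V(u)=W(1)$.

The Gaussian hazard rate is increasing. Under (G), the hazard rate of $X_i$ is therefore at least the standard one on $[0,\infty)$. This gives $\mathbb P(p_i\le t)\le w_it/u$ for $t\le u$, and so $V(t)\le W(t/u)$. Together with (10), this proves our main inequality.

**Theorem 3.1.** *Under (G), for every $u\in(0,1/2]$ and $\kappa\ge e$,*
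$$\mathbb P\Big(\exists\,t\in(0,u]:\ V(t)>\kappa\,\frac tu\,V(u)\Big)\le322\,\frac{(\log\kappa)^2}\kappa .$$

For independent uniform nulls, Simes' identity [18] shows that this probability equals $\mathbb P(V(u)>0)/\kappa$. The order in $\kappa$ is thus optimal up to the logarithmic factor.

## 4. FDP control

### 4.1. Arbitrary Gaussian dependence

For $j\ge1$ we have $y_j\ge1288$, which implies $\log\kappa_j\le2\log y_j$. Apply Theorem 3.1 with $(u_j,\kappa_j)$ and use $V\le N$. The inequality
$$V(t)\le\kappa_j\frac{N(u_j)}{u_j}\,t\qquad\text{for all }t\in[0,u_j] \tag{11}$$
then fails with probability at most $322/y_j=\alpha/(2j(j+1))$.

For $j=0$, use the same $Y_i$ with $w_i=1/2$. By (4), $V(t)\le W(2t)\le2etM^*$ for $t\le1/(2e)$. By (7), $\mathbb P(M^*>2m/\alpha)\le\alpha/2$. Since (11) is trivial for $t>1/(2e)$, it fails with probability at most $\alpha/2$.

These bounds sum to $\alpha$. When (11) holds for all $j$, definition (3) gives $V(\hat t_j)\le\gamma N(\hat t_j)$ for all $j$. Since $\widehat R$ is one of the sets $R_j$, we have proved the following.

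**Theorem 4.1.** *Under (G), the multiscale step-up procedure satisfies*
$$\mathbb P(\mathrm{FDP}(\widehat R)>\gamma)\le\alpha .$$
*The $p$-values of the false nulls may be arbitrary, and may depend in any way on those of the true nulls. In particular, (1) holds.*

The false discovery rate of $\widehat R$ is then at most $\alpha+\gamma$. Taking $\alpha=\gamma=q/2$, the results below also give adaptive FDR control at any level $q$. Note also that $\widehat R$ always contains BH at level $\alpha\gamma/(4e)$, which is half the level allowed by [20].

### 4.2. Other testing settings

**Remark 4.2 (Two-sided tests).** For the nulls "$\mu_i=0$" and $p_i=2\overline\Phi(|X_i|)$, the count $V(t)$ is almost surely the one-sided count at $t/2$ of the Gaussian vector $(\pm X_i)_{i\in\mathcal H_0}$. Hence (11) and Theorem 4.1 hold unchanged.

**Remark 4.3 (Multiple $t$-tests).** In the Gaussian two-sample model with a common unknown covariance matrix, the $t$-statistics are $T_i=X_i/S_i$. Here $X$ is as in Section 1.2, $S$ is independent of $X$, and $\nu S_i^2\sim\chi^2_\nu$.

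Suppose that $\nu>4\log(m/\alpha)$, and let $\theta=\big(1-2\sqrt{\log(m/\alpha)/\nu}\big)^{1/2}$. The bound $\mathbb P(S_i^2\le1-2\sqrt{x/\nu})\le e^{-x}$ of [12] gives $\min_iS_i\ge\theta$ with probability at least $1-\alpha$. Given such an $S$, the statistics $\theta T_i$ satisfy (G). Algorithm 1.2 applied to the values $\overline\Phi(\theta T_i)$ therefore satisfies (1) with $2\alpha$ in place of $\alpha$.

## 5. Adaptivity to dependence

We return to the model of Section 1.2, with $s\ge1$. The letter $C$ denotes constants that depend only on $\alpha$ and $\gamma$.

### 5.1. A deterministic property

**Lemma 5.1.** *Let $x\ge z\ge3$, and suppose that $|\{i:X_i>x\}|\le\Lambda s$. Then $\widehat R$ contains all but at most $s/z$ of the indices $i$ such that $X_i\ge x+C\log z/z$.*

*Proof.* Choose $j$ with $\overline\Phi(x)/e\le u_j<\overline\Phi(x)$. Then $j\le x^2$ and $N(u_j)\le\Lambda s$. Put
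$$t=\frac{\gamma u_j}{\Lambda\kappa_jx},\qquad\eta=\frac1x\log\frac{e\Lambda\kappa_jx}\gamma .$$
If $N(t)\ge s/x$, then $t$ belongs to the set in (3), and every $p_i\le t$ is rejected. Otherwise, fewer than $s/x$ indices satisfy $p_i\le t$. In both cases, $\widehat R$ misses at most $s/z$ of these indices.

Finally, $\overline\Phi(x+\eta)\le e^{-x\eta}\overline\Phi(x)\le t$, and $\eta\le C\log x/x\le C\log z/z$. ∎

### 5.2. Comparison with step-up and step-down procedures

Let $\ell^\star=m\wedge\lfloor\Lambda s\rfloor$. A rejection set with FDP at most $\gamma$ has at most $\ell^\star$ elements.

Consider first a deterministic threshold $\tau\le\overline\Phi(z)$. Each $X_i$ has a density bounded by $1$, so Lemma 5.1 with $x=\overline\Phi^{-1}(\tau)$ gives
$$\mathbb E\Big[\frac{|\{i\in\mathcal H_1\setminus\widehat R:\ p_i\le\tau\}|}s\,\mathbf 1\{N(\tau)\le\ell^\star\}\Big]\le C\,\frac{\log z}z. \tag{12}$$

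Now fix critical values with $\tau_{\ell^\star}\le\overline\Phi(z)$, and work on the event $\mathrm{FDP}(R^\star)\le\gamma$, where $\hat\ell\le\ell^\star$.

If $R^\star$ is step-up, it is contained in $\{i:p_i\le\tau_{\ell^\star}\}$. Moreover, $N(\tau_{\ell^\star})\le\ell^\star$, since otherwise $N(\tau_{\ell^\star+1})\ge\ell^\star+1$ and $\hat\ell>\ell^\star$. So (12) with $\tau=\tau_{\ell^\star}$ bounds $\Delta(\widehat R,R^\star)$.

If $R^\star$ is step-down, fix an integer $n\ge1$ and let $\ell_k=\lceil k\ell^\star/n\rceil$ for $0\le k\le n$. Take the largest $k$ with $\ell_k\le\hat\ell$, so that $\hat\ell-\ell_k\le\ell^\star/n$. If $k=0$, then $|R^\star|\le\ell^\star/n$. If $k\ge1$, the step-down rule gives
$$\ell_k\le N(\tau_{\ell_k})\le\hat\ell\le\ell^\star,$$
so at most $\ell^\star/n$ elements of $R^\star$ have $p_i>\tau_{\ell_k}$. Summing (12) over the $n$ thresholds $\tau_{\ell_k}$ yields
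$$\Delta(\widehat R,R^\star)\le\frac\Lambda n+Cn\frac{\log z}z .$$
The choice $n=\lceil\sqrt{z/\log z}\,\rceil$ completes the proof of the next theorem.

**Theorem 5.2.** *Let $m$, $\mu$ and $\Sigma$ be arbitrary, and let $z\ge3$. Consider deterministic critical values, which may depend on $(\mu,\Sigma)$, such that $\tau_{\ell^\star}\le\overline\Phi(z)$. Then*
$$\Delta(\widehat R,R^\star)\le C\,\frac{\log z}z$$
*for the corresponding step-up procedure. For the step-down procedure, $\Delta(\widehat R,R^\star)\le C(\log z/z)^{1/2}$.*

The competitors include fixed thresholds, the Romano–Wolf critical values computed from the true null distribution, and their corrected versions in [4] whenever these are stepwise rules with deterministic critical values. The loss tends to zero, uniformly over all correlation matrices, as soon as $\tau_{\ell^\star}\to0$.

**Example 1.1 (Continued).** Take for $R^\star$ the fixed cut-off $\sqrt{2r'\log m}$. Theorem 5.2 gives $\mathbb E|\widehat R\cap\mathcal H_1|/s\to1$, whereas $\mathrm{Pow}\to0$ for BH at any level.

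### 5.3. Comparison with every threshold

We now let the threshold of $R^\star$ be any function of the data and of the true distribution. Assume that $\mu_i=0$ for $i\in\mathcal H_0$, and that the eigenvalues of $\Sigma$ are at least $\sigma^2>0$. Put
$$z=\frac\sigma2\sqrt{\log(m/s)} .$$
We will show that $\Delta\le C\log z/(\sigma z)$ for $z\ge3$. Since $\Delta\le1$, we may assume that $z$ exceeds any given constant depending on $\gamma$. In particular, $|\mathcal H_0|\ge m/2>\Lambda s$.

Let $\zeta$ be the $(\lfloor(\Lambda-1)s\rfloor+1)$-th largest null statistic. If $\mathrm{FDP}(R^\star)\le\gamma$, then $R^\star$ contains at most $(\Lambda-1)s$ true nulls. Hence $R^\star\subset\{i:X_i>\zeta\}$, and the latter set has at most $\Lambda s$ elements. Applying Lemma 5.1 with $x=\zeta$ on the event $\{\zeta\ge z\}$ gives
$$\Delta(\widehat R,R^\star)\le\mathbb P(\zeta<z)+\frac1z+\frac1s\sum_{i\in\mathcal H_1}\mathbb P\Big(\zeta\le X_i\le\zeta+C\frac{\log z}z\Big).$$
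For $i\in\mathcal H_1$, the conditional variance of $X_i$ given the null statistics is at least $\sigma^2$. The last term is therefore at most $C\log z/(\sigma z)$.

To bound $\mathbb P(\zeta<z)$, write $X=\mu+X^\circ+\sigma\xi$, where $X^\circ\sim\mathcal N(0,\Sigma-\sigma^2I)$ and $\xi$ is an independent standard Gaussian vector. By Markov's inequality, with probability at least $1-2\overline\Phi(z)$, at least half of the true nulls satisfy $X_i^\circ\ge-z$. Given such an $X^\circ$, the number of null statistics above $z$ dominates a binomial variable with mean at least
$$\frac m4\,\overline\Phi\big(\sqrt{\log(m/s)}\big)\ge\frac m4\Big(\frac sm\Big)^{2/3}\ge\frac s4\,e^{z^2}\ge2\Lambda s .$$
Chebyshev's inequality gives $\mathbb P(\zeta<z)\le2\overline\Phi(z)+16e^{-z^2}$. We have established the following.

**Theorem 5.3.** *Assume that the true nulls have mean zero and that the eigenvalues of $\Sigma$ are at least $\sigma^2$. If $z=\frac\sigma2\sqrt{\log(m/s)}\ge3$, then every thresholding based $R^\star$ satisfies*
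$$\Delta(\widehat R,R^\star)\le C\,\frac{\log z}{\sigma z}.$$

This includes the rule that knows $\mathcal H_0$ and selects the largest thresholded set whose realized FDP is at most $\gamma$. There is no restriction on the number or size of the large eigenvalues, on the values of the nonzero means, or on their positions.

### 5.4. Sharpness of the rate

We build one correlation matrix for which about $z^2$ different scales are plausible, and show that no valid procedure does well at all of them. Costs of this kind are familiar from adaptive estimation and testing [11, 19].

**The model.** Fix an integer $Q\ge2$ with $3/(\gamma Q)\le(1-\alpha)/3$. For large $z$, let $J=\lceil z^2\rceil$ and, for $1\le j\le J$,
$$n_j=Q^j\lceil1/\overline\Phi(z)\rceil,\qquad B_j=Q^{2(J-j)},\qquad t_j=\frac1{Qn_j},\qquad x_j=\overline\Phi^{-1}(t_j).$$
Then $z\le x_j\le Dz$, where $D$ depends only on $Q$.

Group $j$ consists of $n_j$ blocks. Block $(j,b)$ contains $B_j$ copies of a unit-variance Gaussian variable $X_{j,b}$, and these variables are independent. This defines $m$ and $\Sigma$. Under $\mathbb P_0$, all means are zero. Under $\mathbb P_{j,b}$, block $(j,b)$ has mean $x_j$, the other means are zero, and the competitor is $R^\star=\{i:p_i\le t_j\}$.

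**The competitor.** Let $E_{j,b}$ be the event that at most $\gamma B_j$ coordinates outside block $(j,b)$ have $p_i\le t_j$. It is independent of $X_{j,b}$. A union bound for the groups $k\le j$, and Markov's inequality for the others, give
$$\mathbb P_{j,b}(E_{j,b}^c)\le\sum_{k\le j}n_kt_j+\frac1{\gamma B_j}\sum_{k>j}n_kB_kt_j\le\frac2Q+\frac1{\gamma Q}\le\frac{1-\alpha}3 .$$
On $E_{j,b}\cap\{X_{j,b}\ge x_j\}$, the competitor finds all the signals and has FDP at most $\gamma$.

**Change of measure.** Let $\eta=\log z/(2Dz)$ and $\omega=1/2-\overline\Phi(\eta)$, so that $\omega\asymp\log z/z$. Define
$$L_{j,b}=\exp(x_jX_{j,b}-x_j^2/2)\,\mathbf 1\{x_j\le X_{j,b}\le x_j+\eta\}.$$
Under $\mathbb P_0$, these variables are independent with mean $\omega$. Since $e^{x_j^2/2}\le1/t_j$, they satisfy $L_{j,b}\le Qn_j\sqrt z$. For any procedure $R$, the loss under $\mathbb P_{j,b}$ obeys
$$\Delta_{j,b}(R,R^\star)\ge\mathbb E_0[L_{j,b}\mathbf 1\{R=\emptyset\}]-\omega(1-\alpha)/3. \tag{13}$$

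The average $\overline L=J^{-1}\sum_jn_j^{-1}\sum_bL_{j,b}$ has mean $\omega$ and variance at most $Q\omega\sqrt z/J=o(\omega^2)$. If $R$ controls the FDP under $\mathbb P_0$, then $\mathbb P_0(R=\emptyset)\ge1-\alpha$. The Cauchy–Schwarz inequality gives
$$\mathbb E_0[\overline L\,\mathbf 1\{R=\emptyset\}]\ge(1-\alpha-o(1))\,\omega,$$
uniformly in $R$. Averaging (13) with the same weights shows that, for large $z$, some $(j,b)$ has loss at least $\omega(1-\alpha)/3$. This proves the lower bound below.

**Theorem 5.4.** *There is $c=c(\alpha,\gamma)>0$ such that, for all large $z$, there exist $m$ and $\Sigma$ with the following property. Let $R$ be any procedure, possibly depending on $\Sigma$, with $\mathbb P(\mathrm{FDP}(R)>\gamma)\le\alpha$ under $\mathcal N(0,\Sigma)$. Then, for some $\mu$ and some fixed threshold $t\le\overline\Phi(z)$,*
$$\Delta\big(R,\{i:p_i\le t\}\big)\ge c\,\frac{\log z}z .$$

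Together with Theorem 5.2, this shows that the smallest worst-case loss against step-up procedures has order $\log z/z$, whether or not $\Sigma$ is known.

## 6. Discussion

### 6.1. Gaussian margins are not enough

Take Example 1.1 with $(1-\rho)\beta<r<(1-\sqrt{1-\beta})^2$, which is possible for $\rho$ close to $1$. Place the $s$ signals uniformly at random, and call the resulting distribution $\overline P$. Let $E=\{\max_iX_i\le\sqrt{2\log m}\}$. The condition on $r$ is equivalent to $2\sqrt r-r<\beta$, and a union bound gives $\overline P(E)\to1$.

The measure $\overline P(\cdot\cap E)$ has identical margins. Their density is at most $1+\varepsilon_m$ times the standard Gaussian density, where
$$\varepsilon_m=(s/m)\,m^{2\sqrt r-r}\to0 .$$
Divide this measure by $1+\varepsilon_m$, and put the missing marginal mass on the diagonal $\{x_1=\dots=x_m\}$. The result is a probability distribution with standard Gaussian margins, under which every null is true.

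Consequently, a procedure $R$ that controls the FDP for all joint distributions with Gaussian margins must satisfy $\overline P(R\ne\emptyset)\le\alpha+o(1)$. Under the same distribution, $\widehat R$ finds almost all the signals. Some assumption on the joint distribution is therefore necessary for our results.

### 6.2. Conclusion

In the Gaussian model, we have answered the question raised at the end of [17]. One procedure, computed from the $p$-values alone, controls the FDP for every correlation matrix. Its loss relative to step-up procedures calibrated from the true dependence vanishes at the optimal rate.

The results have three limitations. First, the constants are large and the optimal rate is slow, so we do not claim an advantage over resampling at common problem sizes. Second, the loss is measured as a fraction of all signals, so it is informative only when the competitor finds a non-negligible fraction. Third, the competitors threshold the original statistics, whereas knowledge of $\Sigma$ can also be used to construct better ones.

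Two questions remain open. One is whether the factor $(\log\kappa)^2$ in Theorem 3.1 can be removed and its constant brought close to $1$. The other is whether the theorem extends to $t$-statistics when the sample size is smaller than $\log m$.
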